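# A SHORT PROOF OF THE INDEXING THEOREM FOR SELF-PROGRAMMING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

Zaremba and Porada showed that any $K$ distinct nonempty binary images can be indexed by a network with $K$ hidden neurons, no biases, and first-layer weights $-1$, $0$, $1$, whose second layer is installed in one pass by a local law. This paper gives a short, self-contained proof of their result, with the same law and the same output signals. As in the original, the second layer is treated for every separable sequence of internal representations. The proof uses the fact that each connection is written only once, which replaces both inductions of the original argument.

## 1. Introduction

A neural network *indexes* a family of images if each image activates its own output neuron and no other. Zaremba and Porada (1992) proved that two layers of connections suffice for this task, and that the second layer can program itself. Their result, which we call the *indexing theorem*, has three parts.

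- A recursively defined matrix indexes every separable sequence of internal representations (their Theorem 1).
- A local law, called triangular self-programming, installs that matrix in one pass (their Theorem 3).
- Any $K$ distinct nonempty images have separable representations on $K$ hidden neurons with weights $-1,0,1$ (their Theorem 4).

Short proofs of exact memorization are known for less restricted networks. The familiar one assigns to each image a neuron that responds to that image alone; a recent use of this device is in Hajnal (2026). It needs biases, and it fails in the present model (Section 2.4). Another approach makes the matrix of hidden activations nonsingular and then solves a linear system (Sartori and Antsaklis, 1991; Zhang *et al.*, 2017). Those constructions use biases and real first-layer weights, and they do not address the local law. The only earlier proof of the full indexing theorem known to us is the original one.

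That proof first analyzes the recursive matrix by an induction with outer products. It then matches the matrix to the law by an entrywise identity, a case analysis, and a second induction. We argue directly from the law. Once an image has been presented, every second-layer connection that it uses is fixed. It is therefore enough to check the response to each image at the moment of its presentation.

The ingredients are not new. Zaremba and Porada note that a connection is switched on in a single step, but use this only to match the two matrices. Filling each cell of a table once, so that equations already satisfied remain satisfied, is a form of forward substitution. It is standard in perfect hashing and retrieval structures (Majewski *et al.*, 1996; Chazelle *et al.*, 2004), and the argument closest to ours is in Graf and Lemire (2020, Section 3.2). The hidden neurons that we use are those of Zaremba and Porada. Our contribution is to observe that the write-once argument proves their Theorems 1 and 3 together in a few lines.

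Section 2 contains the complete proof of the indexing theorem, followed by an example. Section 3 gives a condensed proof of the companion results for analog inputs. No result from the literature is used in any proof.

## 2. Indexing of Binary Images

The network has a finite input layer $\mathrm I$, whose elements we call pixels, a finite hidden layer $\mathrm D$, and $K$ output neurons. A subset of a layer is identified with its binary row vector. Given an integer matrix $u$ of first-layer weights, an image $x\subset\mathrm I$ has the *internal representation*

$$y=\phi(xu),\qquad \phi(t)=\min\{1,\max\{0,t\}\},$$

where $\phi$ acts on each coordinate. Thus $y$ is the set of hidden neurons whose total input is positive. We call these neurons *active*.

The *response* of the network is $yw$, where $w$ is the matrix of second-layer weights. This matrix has one row for each hidden neuron, and the response is the sum of the rows of the active neurons.

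Let $e_1,\dots,e_K$ be the unit row vectors of $\mathbb R^K$. The network *indexes* $x^{(1)},\dots,x^{(K)}$ if its response to each $x^{(k)}$ is a positive multiple of $e_k$. Equal images have equal responses, and the empty image has response zero. The images must therefore be distinct and nonempty, an assumption left implicit in the original statement.

### 2.1. Separability

**Definition 1.** For subsets $y^{(1)},\dots,y^{(K)}$ of $\mathrm D$, put

$$\overline y^{(k)}=y^{(k)}\setminus\bigl(y^{(1)}\cup\dots\cup y^{(k-1)}\bigr),\qquad \alpha_k=\mathrm{Card}\bigl(\overline y^{(k)}\bigr).$$

The sequence is *separable* if $\alpha_k>0$ for every $k$.

In words, each representation contains a neuron that has not been active before.

### 2.2. Triangular Self-Programming

Each second-layer connection starts in an unwritten state NIL, which counts as weight zero. A connection in state $w$ that receives a signal $a$ at its hidden end and a signal $b$ at its output end passes to the state

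$$\omega(a,w,b)=\begin{cases}b&\text{if } a=1\text{ and } w=\mathrm{NIL},\\ w&\text{otherwise.}\end{cases}\tag{1}$$

A written weight, even a zero, is different from NIL.

Let $w^{(k)}$ be the numerical weight matrix after $k$ steps. In step $k$, the hidden layer receives $y^{(k)}$ and the output layer receives

$$c^{(k)}=e_k-\frac{1}{\alpha_k}z^{(k)},\qquad\text{where}\quad z^{(k)}=y^{(k)}w^{(k-1)}.\tag{2}$$

Here $z^{(k)}$ is the response to $y^{(k)}$ just before the step.

**Theorem 1.** *For every separable sequence $y^{(1)},\dots,y^{(K)}$, the procedure produces the matrices*

$$w^{(0)}=0,\qquad w^{(k)}=w^{(k-1)}+\bigl(\overline y^{(k)}\bigr)^{T}c^{(k)},\tag{3}$$

*and they satisfy*

$$y^{(k)}w^{(m)}=\alpha_ke_k,\qquad 1\le k\le m\le K.\tag{4}$$

**Proof.** By (1), the row of a hidden neuron is written when that neuron is first active, and never again. So step $k$ puts $c^{(k)}$ into the $\alpha_k$ previously unwritten rows indexed by $\overline y^{(k)}$ and changes nothing else. This is (3). The response to $y^{(k)}$ thereby changes from $z^{(k)}$ to

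$$z^{(k)}+\alpha_kc^{(k)}=\alpha_ke_k .$$

All rows indexed by $y^{(k)}$ are now written, so this response never changes again. This is (4). ■

Formulas (2) and (3) are exactly the recurrence by which Zaremba and Porada define their matrices $M^{(k)}$ (their formulas (8) and (9)). Hence $w^{(K)}$ is their matrix $w^*$, which is the assertion of their Theorem 3. Formula (4) with $m=K$ is their Theorem 1.

### 2.3. The Dipole Layer

**Theorem 2.** *Let $x^{(1)},\dots,x^{(K)}$ be distinct nonempty images, numbered in order of nonincreasing cardinality, and let $K\le\mathrm{Card}(\mathrm D)$. There are first-layer weights in $\{-1,0,1\}$ for which the sequence of internal representations is separable.*

**Proof.** Take distinct hidden neurons $\mathrm d_1,\dots,\mathrm d_K$. Give $\mathrm d_k$ weight $1$ from one pixel of $x^{(k)}$ and weight $-1$ from every pixel outside $x^{(k)}$. Set all other weights to zero.

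The image $x^{(k)}$ gives $\mathrm d_k$ total input $1$. An earlier image is different from $x^{(k)}$ and at least as large, so it has a pixel outside $x^{(k)}$ and gives $\mathrm d_k$ total input at most $1-1=0$. Hence $\mathrm d_k\in\overline y^{(k)}$. ■

Any family can be sorted by cardinality. Applying Theorem 1 to the representations given by Theorem 2 therefore yields the main result.

**Corollary (indexing theorem).** *Any $K$ distinct nonempty binary images are indexed by a network with $K$ hidden neurons, no biases, and first-layer weights in $\{-1,0,1\}$. Its second layer is installed by the law (1) in one pass through the images, from the largest to the smallest.*

The number $K$ of hidden neurons cannot be reduced, since the $K$ responses are linearly independent and lie in the row space of $w$.

### 2.4. Example

Let $\mathrm I=\{1,2\}$ and

$$x^{(1)}=\{1,2\},\qquad x^{(2)}=\{1\},\qquad x^{(3)}=\{2\}.$$

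Following the proof of Theorem 2, give $\mathrm d_1,\mathrm d_2,\mathrm d_3$ the incoming weights $(1,0)$, $(1,-1)$, $(-1,1)$. The representations are

$$y^{(1)}=\{\mathrm d_1\},\qquad y^{(2)}=\{\mathrm d_1,\mathrm d_2\},\qquad y^{(3)}=\{\mathrm d_3\}.$$

The three steps write the rows $e_1$, $e_2-e_1$ and $e_3$. The responses are $e_1$, $e_2$ and $e_3$.

This family shows why the proof cannot be shortened by giving each image a neuron that responds to it alone. Without a bias, a neuron that is inactive on $\{1\}$ and on $\{2\}$ has two nonpositive weights. It is then inactive on $\{1,2\}$ as well, even if real weights are allowed.

## 3. Linear Approximators

Zaremba and Porada also prove an interpolation property and an error formula for analog inputs (their Theorems 5 and 6). These are independent of the indexing theorem. We include them for completeness. The proof below condenses their argument, which rests on the classical bordering method of matrix inversion, and we claim no new idea in it.

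Let the input $x(\nu)=(x_1(\nu),\dots,x_n(\nu))$ depend on a real parameter $\nu$, and let $\nu_1,\dots,\nu_K$ be calibration values, with $K\le n$. Starting from the zero $n\times K$ matrix, the law $\omega(a,w,b)=w+ab$ produces

$$w^{(k)}=w^{(k-1)}+a^{(k)}b^{(k)}.$$

Write $R_k(\nu)=x(\nu)w^{(k)}$ for the response and $f_k$ for the $k$-th unit column of $\mathbb R^n$. The training data are defined by

$$s^{(k)}=\bigl(x_k(\nu_1),\dots,x_k(\nu_{k-1}),0,\dots,0\bigr)^T\in\mathbb R^K,\qquad a^{(k)}=f_k-w^{(k-1)}s^{(k)},$$

$$g_k(\nu)=x(\nu)a^{(k)},\qquad b^{(k)}=\frac{e_k-R_{k-1}(\nu_k)}{g_k(\nu_k)}.$$

The function $g_k$ is the negative of their $\alpha$-function. With $v^{(k)}=(\nu_1,\dots,\nu_k,0,\dots,0)^T$, the measurement error after step $k$ is $E_k(\nu)=R_k(\nu)v^{(k)}-\nu$.

**Theorem 3.** *Suppose that every step is defined, that is, $g_k(\nu_k)\ne0$ for all $k$. Then $R_k(\nu_l)=e_l$ for $1\le l\le k\le K$, and*

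$$E_k(\nu)=E_{k-1}(\nu)-\frac{g_k(\nu)}{g_k(\nu_k)}\,E_{k-1}(\nu_k).\tag{5}$$

**Proof.** Multiplying the update by $x(\nu)$ gives

$$R_k(\nu)=R_{k-1}(\nu)+\frac{g_k(\nu)}{g_k(\nu_k)}\bigl(e_k-R_{k-1}(\nu_k)\bigr).\tag{6}$$

In particular, $R_k(\nu_k)=e_k$. If $l<k$ and $R_{k-1}(\nu_l)=e_l$, then $g_k(\nu_l)=x_k(\nu_l)-e_ls^{(k)}=0$, so $R_k(\nu_l)=e_l$ too. The first assertion follows by induction.

By (6) and $R_0=0$, the values of $R_{k-1}$ lie in the span of $e_1,\dots,e_{k-1}$. Hence $R_{k-1}(\nu)v^{(k)}=R_{k-1}(\nu)v^{(k-1)}$ for every $\nu$. Multiplying (6) by $v^{(k)}$ and subtracting $\nu$ gives (5). ■

## 4. Conclusions

The indexing theorem follows from two observations. If the images are taken from the largest to the smallest, each can be given a neuron that no earlier image activates. The local law then uses the newly active neurons to correct the response to that image, and leaves no unwritten connection through which the response could later change.

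The main saving is in the second layer. One paragraph replaces the inductive analysis of the recursive matrix, the entrywise comparison of that matrix with the law, and the induction that joins the two. In the first layer the saving is smaller: sorting by cardinality and one inequality replace the extension of the inclusion order and the description of a dipole's response to all inputs. The architecture, the law, the recurrence for the weights and the output amplitudes $\alpha_k$ are all those of the original theorem.

## References

Chazelle B., Kilian J., Rubinfeld R. and Tal A. (2004): *The Bloomier filter: an efficient data structure for static support lookup tables.*– Proc. 15th ACM–SIAM Symp. *Discrete Algorithms*, New Orleans, USA, pp.30–39.

Graf T.M. and Lemire D. (2020): *Xor filters: faster and smaller than Bloom and cuckoo filters.*– *ACM J. Experimental Algorithmics*, v.25; arXiv:1912.08258.

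Hajnal Á. (2026): *A geometrical approach to constructing neural networks for perfect training-set classification.*– arXiv:2610.17312.

Majewski B.S., Wormald N.C., Havas G. and Czech Z.J. (1996): *A family of perfect hashing methods.*– *The Computer Journal*, v.39, No.6, pp.547–554.

Sartori M.A. and Antsaklis P.J. (1991): *A simple method to derive bounds on the size and to train multilayer neural networks.*– *IEEE Trans. Neural Networks*, v.2, No.4, pp.467–471.

Zaremba M.B. and Porada E. (1992): *Self-programming of neural networks for indexing and function approximation tasks.*– *Appl. Math. and Comp. Sci.*, v.2, No.2, pp.251–276.

Zhang C., Bengio S., Hardt M., Recht B. and Vinyals O. (2017): *Understanding deep learning requires rethinking generalization.*– Proc. Int. Conf. *Learning Representations*; arXiv:1611.03530.
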